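# On the Converse to Capacity Equivalence: When Side Information Is Worth as Much at the Transmitter as at the Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies a scalar memoryless channel $Y=X+V$ with average power constraint $P$. An observation $M$ of the disturbance, with $h(V|M)$ finite, is given either to the receiver or, non-causally, to the transmitter. For $EV^4<\infty$, it is shown that the two capacities agree at every power if and only if $M$ is independent of $V$, or $V-E[V|M]$ is Gaussian and independent of $M$. When $V$ is the sum of a known interference $S$ and an independent noise $Z$ with $EZ^4<\infty$, the worst-case loss at the transmitter is $(\mathrm{Var}\,Z-1/J)/(2P)+o(1/P)$, where $J$ is the Fisher information of $Z$. At a single power, the answer depends on the arithmetic of the interference. If $S$ is non-lattice, only Gaussian noise is lossless, provided that the support of $S$ contains an interval or the characteristic function of $Z$ vanishes on no interval. For every lattice $S$ and every $P$, an explicit non-Gaussian noise is lossless.

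## I. INTRODUCTION

Suppose that a sequence $\mathbf X$ of power $P$ is received as
$$\mathbf Y=\mathbf X+\mathbf S+\mathbf Z, \tag{1}$$
where the interference $\mathbf S$ and the noise $\mathbf Z$ are independent i.i.d. sequences. An observation of $\mathbf S$ may be placed at the receiver, giving capacity $C_R(P)$, or at the transmitter, giving capacity $C_T(P)$. When everything is Gaussian, $C_T=C_R$. Costa [1] proved this for perfect observations, and Peng and Rajan [2] proved it for noisy ones. We determine how far this equivalence extends, and how much is lost when it fails.

The first result measures the loss when $S$ is observed perfectly. Let $Z$ have variance $N$ and Fisher information $J$. Under the moment and regularity conditions of Theorem 1, uniformly in the law of $S$,
$$C_R-C_T=\Big(N-\frac1J+o(1)\Big)\frac{\mathcal E}{2P^2}+o(P^{-2}). \tag{2}$$
Here $\mathcal E$ is the minimum mean square error of $S$ in Gaussian noise of variance $P$. The factor $N-1/J$ is the gap in the Cramér–Rao inequality, which vanishes only for Gaussian noise. The lower bound in (2) needs only $EZ^4<\infty$.

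The second result concerns a single power. Cohen and Lapidoth [3] obtained a converse to Costa's theorem under additional conditions, and conjectured that only Gaussian noise is lossless; see the account in [4, Sec. II-A]. Theorem 2 proves this at every power when the support of $S$ contains an interval, as it does for Gaussian $S$. It also covers every non-lattice $S$, provided the characteristic function of $Z$ vanishes on no interval. For every lattice $S$, the single-power statement is false.

The third result allows any joint law of the disturbance and the observation, subject to a fourth moment and finite conditional entropy. Theorem 3 lists all laws for which the equivalence holds at every power. For the additive observation model of [2], with nonconstant interference, the channel noise must be Gaussian, and either the observation determines $S$ or all the variables are Gaussian. We also address the causal case raised in [2]. There the equivalence holds at every power only for a useless observation.

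Gaussian noise is known to be sufficient for arbitrary interference [3], [5]. For general noise, the loss is at most $\frac12\log(1+N/P)$, a form of Zamir's half-bit bound [6], and further achievable rates are given in [4]. Cohen and Zamir [7] constructed particular noises with unbounded loss on channels with discrete inputs. In contrast, our outer bound applies to every noise with a fourth moment and finite entropy. Our achievability proofs use Costa's auxiliary variable, with a coefficient set by $J$ in Theorem 1.

Section II gives the model and proves (2). Section III treats a single power, noisy observations and causal knowledge. Section IV concludes.

## II. SYSTEM MODEL, CAPACITY LOSS AND ACHIEVABILITY

### A. Channel Model

The general channel is $Y=X+V$, with the constraint $\frac1nE\|\mathbf X\|^2\le P$. The pairs $(V_i,M_i)$ are i.i.d., and $M$ takes values in a standard Borel space. Throughout, $EV^2<\infty$, $V$ has a conditional density given $M$, and $h(V|M)$ is finite. Logarithms are natural.

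We use the standard capacity formulas [8], [9, Ch. 7], extended to these alphabets by the usual quantization argument:
$$C_R(P)=\sup I(X;Y|M),\qquad C_T(P)=\sup R,\qquad R=I(U;Y)-I(U;M).$$
The first supremum is over $X$ independent of $(V,M)$. The second is over *strategies*, which consist of a variable $U$ with $U-M-V$ Markov and an input $X=f(U,M)$. In both, $EX^2\le P$. Randomizing $f$ gains nothing, since the independent randomness can be appended to $U$. We may assume $I(U;M)<\infty$, and the chain rule gives
$$R=h(Y)-h(V|M)-I(M;U,Y)=I(X;Y|M)-I(U;M|Y). \tag{3}$$

*Costa's model* is the case $V=S+Z$, $M=S$, with $S$ and $Z$ independent. We take $EZ=0$ and $EZ^2=N$. The density of $Z$ is $g$, and $g_x=g(\cdot-x)$. In this model $C_R$ is the interference-free capacity.

We use three known facts. The letter $G$ always denotes an independent standard normal variable.

1) *Fisher information* [10], [11]. Let $J=\sup (E\psi'(Z))^2/E\psi(Z)^2$, over $\psi\in C_c^\infty$. If $J<\infty$, there is a score $\rho$ with $E\psi'(Z)=E\rho(Z)\psi(Z)$ and
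$$E\rho(Z)=0,\qquad EZ\rho(Z)=1,\qquad E\rho(Z)^2=J.$$
Hence $\Gamma=N-1/J$ is nonnegative, and is zero only for Gaussian $Z$. De Bruijn's identity gives
$$h(Z+\sqrt t\,G)\le h(Z)+tJ/2. \tag{4}$$

2) *Estimation in Gaussian noise* [12], [13]. For $W$ of finite variance, put $e(r)=E\,\mathrm{Var}(W|\sqrt rW+G)$. For $r>0$,
$$I(W;\sqrt rW+G)=\tfrac12\int_0^re(r')\,dr',\qquad e'(r)=-E\big[\mathrm{Var}(W|\sqrt rW+G)^2\big]. \tag{5}$$

3) *Costa's auxiliary variable* [1], [4, Lemma 1]. Let $X\sim\mathcal N(0,P)$ be independent of $S$, and let $U=X+\alpha S$. Then
$$R\ge h(X)-h(U-\alpha Y)=h(X)-h\big((1-\alpha)X-\alpha Z\big). \tag{6}$$
For Gaussian $Z$, the choice $\alpha=P/(P+N)$ gives $C_T=C_R$ for every $S$.

### B. Capacity Loss

Put $\mathcal E=E\,\mathrm{Var}(S|S+\sqrt PG)$, so that $\mathcal E\le P$.

**Theorem 1.** *In Costa's model, let $EZ^4<\infty$ and $P\to\infty$. The error terms below depend only on the law of $Z$, so $S$ may vary with $P$.*

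*(a) For every $S$,*
$$C_R-C_T\ge(\Gamma-o(1))\frac{\mathcal E}{2P^2}-o(P^{-2}).$$

*(b) Suppose also that $E|Z|^5<\infty$ and that one of the following holds: $S$ is Gaussian; $J=\infty$; or $D(g_b\|g)\le(J/2+o(1))b^2$ as $b\to0$. Then (2) holds.*

*(c) The supremum of $C_R-C_T$ over all laws of $S$ with finite variance is $\Gamma/(2P)+o(1/P)$.*

*Remark:* For Gaussian interference of variance $Q$, the main term is $\Gamma Q/(2P(P+Q))$. Uniform noise has $\Gamma=N$, and Laplace noise has $\Gamma=N/2$. By (c), the bound $\frac12\log(1+N/P)$ on the worst-case loss is asymptotically tight exactly when $J=\infty$.

*Proof:* We begin with the outer bound (a). The idea is to compare two values $s,s'$ of the interference for the same $U$. A nearly lossless strategy must make a shift of $g$ imitate an exponential tilt of $g$ with slope about $(s-s')/P$. The gap $\Gamma$ measures the error in this imitation.

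Set
$$A=P^{1/3},\qquad B=P^{3/5},\qquad \bar C=\tfrac12\log 2\pi e(P+N)-h(Z).$$
Call a quantity *negligible* if it is $O(P^{-k})$ for every $k$, uniformly in $S$.

Apply (5) to $W=Z$. As $r\to0$, the conditional variance tends to $N$ in probability. Its square is bounded by a conditional expectation of $Z^4$, so it is uniformly integrable. Thus $e(r)=N-N^2r+o(r)$. Integrating, for $X\sim\mathcal N(0,P)$ we obtain
$$\bar C-o(P^{-2})=I(X;X+Z)\le C_R\le\bar C. \tag{7}$$

For the Gaussian observation $Y_0=S+\sigma G$, let $\omega(s,y)$ be the posterior density of $S$ with respect to $P_S$. Let $\mu(y)$ and $v(y)$ be the posterior mean and variance. Differentiation gives
$$\partial_y\log\omega(s,y)=\frac{s-\mu(y)}{\sigma^2},\qquad \mu'(y)=\frac{v(y)}{\sigma^2}. \tag{8}$$

**Lemma 1.** *Let $\sigma^2$ and $\tilde\sigma^2$ be $P+O(1)$, and let $\tilde Y=S+\tilde\sigma G+w$ with $|w|\le2A$. Then $\Pr\{|S-\mu(\tilde Y)|>B\}$ is negligible. Both $E(S-\mu(\tilde Y))^2$ and $Ev(\tilde Y)$ are at most $(1+o(1))Ev(Y_0)$ plus a negligible term.*

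*Proof:* Since $S-\mu(Y_0)=\sigma(E[G|Y_0]-G)$, its $k$th absolute moment is $O(P^{k/2})$. In particular, $Ev(Y_0)^2=O(P^2)$ and $\Pr\{|S-\mu(Y_0)|>B\}$ is negligible.

The likelihood ratio of $\mathcal N(w,\tilde\sigma^2)$ to $\mathcal N(0,\sigma^2)$ is $1+o(1)$ on $[-B,B]$, because $AB/P\to0$. Its fourth moment is bounded. By Hölder's inequality, the event $|\sigma G|>B$ contributes negligibly to each change of measure. ∎

Fix $\kappa\in(0,\frac12]$ and put $\eta=\kappa^2/8$. Define
$$\Lambda(p,p^*)=\min\{(p-p^*)^2/p,\ \eta|p-p^*|\},$$
with $\Lambda(0,p^*)=\eta p^*$. This function is homogeneous of degree one, and
$$(p^*-p)\zeta\le\Lambda(p,p^*)+p\zeta^2/4\qquad\text{for }|\zeta|\le\eta. \tag{9}$$

**Lemma 2.** *If $r,r'$ are i.i.d., nonnegative and of mean one, then*
$$E\Lambda(r,r')\le4\,\frac{1+\kappa}{1-\kappa}\,E[r\log r].$$

*Proof:* The function $\Phi(r)=r\log r-r+1$ is at least $(r-1)^2/(2\max(r,1))$. Call $r$ good if $|r-1|\le\kappa$, and bad otherwise. The event that both variables are good contributes at most
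$$\frac{2}{1-\kappa}E[(r-1)^2;\text{ good}]\le4\,\frac{1+\kappa}{1-\kappa}E[\Phi(r);\text{ good}].$$
The remaining event contributes at most $2\eta E[r+1;\text{ bad}]$. For bad $r$ we have $|r-1|\ge\frac\kappa2\max(r,1)$, so $\Phi(r)\ge\eta(r+1)/2$. This contribution is therefore at most $4E[\Phi(r);\text{ bad}]$. ∎

**Lemma 3.** *Uniformly over $|\theta|\le2B/P$, $|b|\le A/2$ and $c\ge0$,*
$$\int_{-A}^A\Lambda\big(g(z),\,ce^{\theta z}g(z-b)\big)\,dz\ge(\Gamma-o(1))\theta^2.$$

*Proof:* Take a sequence of parameters with $P\to\infty$ and $\theta\neq0$, along which the integral divided by $\theta^2$ tends to a finite limit $l$. We must show $l\ge\Gamma$. Write $\tilde g(z)=ce^{\theta z}g(z-b)$.

Taking $\zeta=|\theta|\,\mathrm{sign}(\tilde g-g)$ in (9) gives $\int_{-A}^A|\tilde g-g|\to0$. Since $\theta A\to0$ and $|b|\le A/2$, it follows that $c\to1$ and $\|g_b-g\|_1\to0$. Hence $b\to0$.

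For $\psi\in C_c^\infty$, take $\zeta=\xi\theta\psi$ in (9) and optimize over $\xi\in\mathbb R$. This gives
$$\limsup\Big|\theta^{-1}\!\int(\tilde g-g)\psi\Big|\le\sqrt{l\,E\psi(Z)^2}. \tag{10}$$
With $\epsilon=|c-1|+|b|+|\theta|$, Taylor's formula gives
$$\int(\tilde g-g)\psi=(c-1)E\psi(Z)+bE\psi'(Z)+\theta EZ\psi(Z)+O(\epsilon^2).$$
The functionals $E\psi(Z)$ and $E\psi'(Z)$ are linearly independent, because no density on $\mathbb R$ is an exponential function. Applying (10) to two suitable test functions therefore yields $\epsilon=O(|\theta|)$.

Pass to a subsequence on which $(c-1)/\theta\to c_0$ and $b/\theta\to b_0$. For all $\psi$,
$$\big|E[(c_0+Z)\psi(Z)+b_0\psi'(Z)]\big|\le\sqrt{l\,E\psi(Z)^2}.$$
If $b_0=0$, then $l\ge E(c_0+Z)^2\ge N$. Otherwise this inequality forces $J<\infty$, and
$$l\ge E(c_0+Z+b_0\rho(Z))^2=c_0^2+N+2b_0+b_0^2J\ge\Gamma.\qquad∎$$

*Comparison of two interference values:* Fix a strategy and take $\sigma^2=P+N$. Let $\mathbb Q$ be the law under which $Y=S+\sigma G$. Since $E(Y-S)^2\le\sigma^2$ for the strategy, (3) gives
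$$\bar C-R\ge\Delta:=D(P_{SY}\|\mathbb Q_{SY})+I(U;S|Y)\ge E\,D(P_{S|U,Y}\|\mathbb Q_{S|Y}). \tag{11}$$

Under both laws, draw a further variable $S'$ from $\mathbb Q_{S|Y}$, independently of everything else given $Y$. Let $\mathbb P$ be the resulting law of $(U,Y,S,S')$ for the strategy. Let $\mathbb P^*$ be its image when $S$ and $S'$ are exchanged.

Let $\pi(u,s)$ be the density of $P_{US}$ with respect to $P_U\times P_S$. Put $t=s+f(u,s)$ and $t'=s'+f(u,s')$, and let $T,T'$ be the corresponding random variables. With respect to $P_U\times dy\times P_S\times P_S$, the two laws have densities
$$p=\pi(u,s)g(y-t)\omega(s',y),\qquad p^*=\pi(u,s')g(y-t')\omega(s,y).$$
For each $(u,y)$, apply Lemma 2 to $r=dP_{S|u,y}/d\mathbb Q_{S|y}$. Homogeneity and (11) give
$$\int\Lambda(p,p^*)\le4\,\frac{1+\kappa}{1-\kappa}\,\Delta. \tag{12}$$

Let $\mathcal G$ be the set of $(s,s',y)$ such that $|s-\mu(y')|\le B$ and $|s'-\mu(y')|\le B$ whenever $|y'-y|\le2A$. Since $\mu$ is monotone, it suffices to check $y'=y\pm2A$. Lemma 1 then shows that $\mathbb Q(\mathcal G^c)$ is negligible.

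Put $\theta=(s-s')/\sigma^2$. On $\mathcal G$ we have $|\theta|\le2B/P$, so $\theta^2=O(P^{-4/5})$. Also $E_{\mathbb Q}(S-S')^2\ge2\mathcal E$ and $E_{\mathbb Q}(S-S')^4=O(P^2)$. Relative entropy dominates the squared Hellinger distance, so every bounded $\Psi(S,S',Y)\ge0$ satisfies
$$\sqrt{E_{\mathbb Q}\Psi}\le\sqrt{E_{\mathbb P}\Psi}+\sqrt{\Delta\sup\Psi}.$$
Taking $\Psi=\theta^2\mathbf 1_{\mathcal G}$ gives
$$E_{\mathbb P}[\theta^2;\mathcal G]\ge(1-\kappa)\frac{2\mathcal E}{\sigma^4}-o(P^{-2})-o(1)\Delta. \tag{13}$$

Next we restrict to outputs close to both $T$ and $T'$. The fourth moment gives $\mathbb P\{|Y-T|>A/4\}=O(P^{-4/3})$. Where $p>2p^*$ we have $\Lambda(p,p^*)\ge\eta p/2$. Thus, by (12), every event has $\mathbb P$-probability at most twice its $\mathbb P^*$-probability plus $O(\Delta)$. In particular,
$$\mathbb P\{|Y-T'|>A/4\}=O(P^{-4/3}+\Delta).$$
Because $\frac43+\frac45>2$, (13) remains true with $\mathcal G$ replaced by
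$$\mathcal G'=\mathcal G\cap\{|Y-T|\le A/4,\ |Y-T'|\le A/4\}.$$

Fix $(u,s,s')$ with $\pi(u,s)>0$ whose section of $\mathcal G'$ is nonempty. Then $b=t'-t$ satisfies $|b|\le A/2$. On the window $|y-t|\le A$, (8) shows that $\omega(s',y)$ varies by a factor $1+o(1)$. With $z=y-t$, the pair $(p,p^*)$ equals
$$\pi(u,s)\,\omega(s',y)\,\big(g(z),\ ce^{\theta z}g(z-b)\big)$$
for a constant $c\ge0$. Apply Lemma 3 on this window and integrate over $(u,s,s')$:
$$\int\Lambda(p,p^*)\ge(\Gamma-o(1))\,E_{\mathbb P}[\theta^2;\mathcal G'].$$
Together with (12) and (13), this yields
$$\Delta\ge\Big(\frac{(1-\kappa)^2}{1+\kappa}\Gamma-o(1)\Big)\frac{\mathcal E}{2P^2}-o(P^{-2}),$$
uniformly over $S$ and the strategy. Since $\kappa$ is arbitrary, (7) and (11) prove (a).

### C. Achievability

Take $X\sim\mathcal N(0,P)$ independent of $S$, and put
$$U=X+\alpha S,\qquad \alpha=1-\beta,\qquad \beta=\frac1{JP},$$
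with $\beta=0$ if $J=\infty$.

*Proof of (c):* By (4) and (6), for every $S$,
$$R\ge\tfrac12\log2\pi eP-h(Z)-\log\alpha-\frac1{2\alpha^2JP}=\bar C-\frac\Gamma{2P}+O(P^{-2}).$$
For the reverse inequality, apply (a) to Gaussian $S$ of variance $P^2$, for which $\mathcal E/P\to1$.

*Proof of (b):* Let $T=X+S$, and now define $\omega,\mu,v$ with $\sigma^2=P$. We have
$$R=I(X;X+Z)-[I(S;T)-I(S;Y)]+[I(S;T)-I(S;U)]-[h(Y|U)-h(Z)].$$
We estimate the three brackets in order.

1) Since $I(S;Y)\ge E\log\omega(S,Y)$, the first bracket is at most $E\delta(Z)$, where, by (8),
$$\delta(z)=E\log\frac{\omega(S,T)}{\omega(S,T+z)}=\frac1{P^2}\int_0^z(z-w)\,Ev(T+w)\,dw.$$
For $|z|\le A$, Lemma 1 bounds this by $z^2[(1+o(1))\mathcal E+o(1)]/(2P^2)$. For every $z$, Bayes' rule gives
$$\delta(z)=\frac{z^2}{2P}-D(P_T\|P_{T-z})\le\frac{z^2}{2P}.$$
The fifth moment gives $E[Z^2;|Z|>A]=o(1/P)$. The first bracket is therefore at most $(N+o(1))\mathcal E/(2P^2)+o(P^{-2})$.

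2) By (5) and the monotonicity of $e$, the second bracket is at least
$$\frac{(1-\alpha^2)\mathcal E}{2P}=\Big(\frac2J-o(1)\Big)\frac{\mathcal E}{2P^2}.$$

3) The third bracket is zero if $J=\infty$. Otherwise put $W=\beta(S-\mu(U/\alpha))$. Since $Y=U+\beta S+Z$, the bracket is at most $I(W;W+Z)$. By Lemma 1,
$$EW^2\le\beta^2[(1+o(1))\mathcal E+o(1)],$$
and $\epsilon=\Pr\{|W|>\beta B\}$ is negligible. If $S$ is Gaussian, so is $W$, and (4) applies. In the remaining case, condition on the event $|W|>\beta B$ to get
$$I(W;W+Z)\le E[D(g_W\|g);|W|\le\beta B]+H_2(\epsilon)+\epsilon\Big[\tfrac12\log2\pi e\Big(N+\frac{EW^2}\epsilon\Big)-h(Z)\Big],$$
where $H_2$ is the binary entropy. The last two terms are negligible. Since $\beta B\to0$, the first is at most $(J/2+o(1))EW^2$. In both cases the third bracket is at most $(1/J+o(1))\mathcal E/(2P^2)+o(P^{-2})$.

The coefficients combine to $N-2/J+1/J=\Gamma$. With (7) and (a), this proves Theorem 1. ∎

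## III. SPECIALIZATION AND GENERALIZATION

### A. Single Power Level

We stay in Costa's model, with only second moments assumed. Call $S$ *lattice* if it is supported on $s_0+a\mathbb Z$ for some $s_0$ and some $a>0$.

**Theorem 2.** *Fix $P>0$ and the law of $S$.*

*(a) Let $S$ be non-lattice. Suppose that its support contains an interval, or that the characteristic function of $Z$ vanishes on no interval. Then $C_T(P)=C_R(P)$ if and only if $Z$ is Gaussian.*

*(b) Let $S$ be lattice. Then there is a non-Gaussian $Z$, with a smooth positive density and Gaussian tails, for which $C_T(P)=C_R(P)$.*

*Remark:* The condition on $Z$ in (a) holds for every noise with an exponential moment and for every Gaussian scale mixture. Among noises with an exponential moment, the equivalence thus characterizes the Gaussian law exactly when $S$ is non-lattice.

#### 1) Non-lattice interference

Sufficiency follows from (6). We prove necessity in four steps.

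*Step 1: An optimal strategy exists.* Let $\nu$ be the conditional law of $(S,X)$ given $U$, viewed as a random probability measure. Then
$$R=h(Y)-h(Z)-E\big[I_\nu(X+S;Y)+D(\nu_S\|P_S)\big].$$
Along a maximizing sequence the mean measures $E\nu$ are tight, so the laws of $\nu$ are tight. A weak limit point preserves the marginal $P_S$ and the power constraint.

The bracket is nonnegative and weakly lower semicontinuous in $\nu$. The term $h(Y)$ is upper semicontinuous, because the second moments are bounded and
$$h(Y)=E|Y|+\log2-D\big(P_Y\,\big\|\,\tfrac12e^{-|y|}dy\big).$$
The limit, with $U=\nu$, therefore attains $C_T$. Appending independent randomness to $U$ makes $X$ a function of $(U,S)$. The same semicontinuity shows that $C_R$ is attained. Let $q$ be the density of $X+Z$ for an input attaining it.

*Step 2: The equation for zero loss.* The function $C_R$ is concave, nondecreasing and unbounded, so it has a supergradient $\lambda>0$ at $P$. Mix the optimal input with a mass $\epsilon$ at $x$, and call the output density $q_\epsilon$. The resulting mutual information lies between $(1-\epsilon)C_R+\epsilon D(g_x\|q_\epsilon)$ and $C_R+\epsilon\lambda(x^2-P)$. Letting $\epsilon\to0$ gives the usual optimality condition
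$$D(g_x\|q)\le C_R+\lambda(x^2-P)\qquad\text{for all }x. \tag{14}$$
Let $\mathcal X$ be the set where equality holds.

By (14), $q>0$ a.e. Put $F=\log q$ and $K(x)=-\int g_xF$. Then $K(x)\le K_0+\lambda x^2$ for a constant $K_0$, with equality on $\mathcal X$. Also $\int g_x|F|$ is locally bounded in $x$. Integrating over $x$ shows that $F$ is locally integrable.

By (3),
$$R=E\,D(g_X\|q)-E\,D(P_{X+Z|S}\|q)-I(U;S|Y).$$
Thus $R=C_R$ forces three conditions: $X\in\mathcal X$ a.s., the conditional density of $X+Z$ given $S$ is $q$, and $U-Y-S$ is Markov. Writing the joint density in two ways gives
$$\pi(u,s)\,g(y-s-f(u,s))=k(u,y)\,q(y-s)\quad\text{a.e.}, \tag{15}$$
where $k(\cdot,y)$ is the density of $P_{U|Y=y}$ with respect to $P_U$. For almost every $u$, the function $k(u,\cdot)$ is nonzero. Integrating (15) over $y$ shows that $\pi>0$ a.e.

*Step 3: A dense family of solutions.* Put $k_x=g_x/q$, and call $x$ *exceptional* if $k_x(y)=ce^{\theta y}$ for some $c,\theta$. No input with output $q$ is carried by exceptional points. Otherwise the constant $1=Ek_X(y)$ would be a mixture of exponentials. Strict convexity would force their exponents to vanish, giving $q=g_x$ and $C_R=0$.

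We claim that there are an open interval $I$, a dense subset $I_0$, and a function $k\ge0$ such that
$$g(y-s-x_s)=c_s\,k(y)\,q(y-s)\quad\text{for a.e. }y\text{ and all }s\in I_0. \tag{16}$$
Here $c_s>0$, $x_s\in\mathcal X$, and at least one $x_s$ is not exceptional.

Suppose first that the support of $S$ contains an interval $I$. With positive probability, $S\in I$ and $X$ is not exceptional. Fixing a suitable $u$ in (15) proves the claim.

Suppose instead that the characteristic function of $Z$ vanishes on no interval. Then only one input law $p_X$ has output $q$, so $X$ has law $p_X$ given almost every $s$. Write $\chi_d(x)=x'$ when $k_x(\cdot-d)$ is proportional to $k_{x'}$. Distinct translates of $g$ are never proportional, so $\chi_d$ is an injective partial map. Its inverse is $\chi_{-d}$, and $\chi_d\circ\chi_{d'}=\chi_{d+d'}$ wherever the left side is defined.

Consequently, the numbers $d$ for which $\chi_d$ is defined $p_X$-a.e. and maps $p_X$ to an equivalent measure form a group $H$. By (15),
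$$\chi_{s-s'}(f(u,s))=f(u,s')\quad\text{a.e.}$$
Since $\pi>0$, the law of $f(U,s)$ under $P_U$ is equivalent to $p_X$. Hence $s-s'\in H$ for almost every pair. As $S$ is non-lattice, $H$ is dense in $\mathbb R$.

Choose a countable dense set $I_0\subset H$ containing $0$. Choose a nonexceptional $x_0$ such that $x_s=\chi_{-s}(x_0)$ is defined and lies in $\mathcal X$ for every $s\in I_0$. Then (16) holds with $I=\mathbb R$ and $k=k_{x_0}$.

*Step 4: Solving the equation.* Put $t(s)=s+x_s$. Take $s,s'\in I_0$, with corresponding values $t,t'$. By (16), $g_t$ and $g_{t'}$ are positive on the same set, and
$$\begin{aligned}0&\le\int(g_t-g_{t'})\log\frac{g_t}{g_{t'}}\\&=K(t-s')-K(t-s)+K(t'-s)-K(t'-s')\\&\le2\lambda(t-t')(s-s').\end{aligned}$$
Thus $t$ is nondecreasing, and hence locally bounded.

Translation is continuous in $L^1$, so subsequential limits extend the identity (16) to every $s\in I$. For each $s$, normalization determines $c_s$ and the mean determines $t(s)$. This uniqueness makes the extended $c_s$ and $t(s)$ continuous.

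Suppose that $t$ is constant. Integrating the logarithm of (16) against $g_t$ gives $\log c_s=\lambda(t-s)^2+\text{const}$ on $I_0$, and hence on $I$. On the set $\Omega=\{k>0\}$, (16) says that $F(y-s)+\log c_s$ does not depend on $s$. For small $d\ne0$, the set $\Omega\cap(\Omega-d)$ has positive measure. Comparing $(y,s)$ with $(y+d,s+d)$ shows that $\log c_{s+d}-\log c_s$ does not depend on $s$. This contradicts $\lambda>0$.

So $t(I)$ contains an interval. The set $\{g>0\}$ is then invariant, up to null sets, under all small shifts, and therefore $g>0$ a.e. With $\ell=\log g$,
$$\ell(y-t(s))-\ell(y-t(s_0))=F(y-s)-F(y-s_0)+\log(c_s/c_{s_0}). \tag{17}$$
For $s$ in a compact interval, the right side is uniformly bounded in $L^1_{\rm loc}$. Integrating over an interval of values of $t(s)$ and using Fubini's theorem shows that $\ell$ is locally integrable.

Mollify (17) and differentiate in $y$. Since $\ell$ is not affine, the inverse function theorem shows that the continuous function $t$ is smooth. Differentiating in $s$ now gives, as distributions,
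$$\frac{dt}{ds}\,\ell''(\cdot-x_s)=F''. \tag{18}$$
If $x_s$ were constant, (18) would make $\log k_{x_s}$ affine. This is excluded by Step 3.

Thus $x_s$ ranges over a nondegenerate interval. By (18), the corresponding translates of $F''$ are proportional to one another. Hence $F''(y)=ce^{\theta y}$, and $c\ne0$ because $q$ is integrable. If $\theta\neq0$, then $K(x)$ is a multiple of $e^{\theta x}$ plus an affine function. Such a function cannot equal $K_0+\lambda x^2$ on a dense subset of an interval. So $\theta=0$, $\ell''$ is constant, and $Z$ is Gaussian. ∎

#### 2) Lattice interference

Suppose first that $S\in2\mathbb Z$. Let $\phi$ be the $\mathcal N(0,\tau)$ density, and put $\vartheta(z)=\sum_{n\in\mathbb Z}\phi(z+n)$. Choose the noise and input densities
$$g(z)=\frac{\phi(z)}{\vartheta(z)},\qquad p_X(x)\propto\frac{\phi(x)}{\vartheta(x+\frac12)}. \tag{19}$$
Both are even. Since $\sum_ng(z+n)=1$, $g$ is a density and $Z$ is uniform modulo $1$. Its characteristic function vanishes at $2\pi$, so $Z$ is not Gaussian. Let $P_\tau$ be the power of $p_X$.

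*Optimality of the input:* The output density is $q(y)=e^{-y^2/(4\tau)}\Theta(y)$, where
$$\Theta(y)\propto\int\frac{e^{-w^2/\tau}\,dw}{\vartheta(\frac y2-w+\frac12)\,\vartheta(\frac y2+w)}.$$
Replacing $y$ by $y+1$ and $w$ by $-w$ exchanges the two factors in the denominator. Thus $\Theta$ has period $1$. Since $Z$ is uniform modulo $1$,
$$-E\log q(x+Z)=\frac{x^2}{4\tau}+\text{const}.$$
Every input $X'$ of power at most $P_\tau$ therefore satisfies $h(X'+Z)\le-E\log q(X'+Z)\le h(q)$. So $p_X$ attains $C_R(P_\tau)$.

*Achievability at the transmitter:* Take $X\sim p_X$ independent of $S$, and let $U=X+S/2$. Since $s/2$ is an integer, the density of $(U,Y)$ given $S=s$ is
$$p_X(u-\tfrac s2)\,g(y-u-\tfrac s2)\ \propto\ e^{-(y-s)^2/(4\tau)}\cdot\frac{e^{-(u-y/2)^2/\tau}}{\vartheta(u+\frac12)\,\vartheta(y-u)}.$$
This factorization gives $I(U;S|Y)=0$. By (3), $R=C_R(P_\tau)$.

Finally, $P_\tau$ is continuous in $\tau$ and tends to infinity as $\tau\to\infty$. If $S\in s_0+a\mathbb Z$, the receiver removes $s_0$, and we scale the construction by $a/(2j)$ for a positive integer $j$. The powers $(a/2j)^2P_\tau$ cover $(0,\infty)$. This proves (b). ∎

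### B. Arbitrary Noisy Observations

We return to the general pair $(V,M)$.

**Theorem 3.** *Let $EV^4<\infty$. If $M$ is independent of $V$, or if $V-E[V|M]$ is Gaussian and independent of $M$, then $C_T(P)=C_R(P)$ for every $P$. In all other cases, $C_T(P)<C_R(P)$ for every sufficiently large $P$.*

*Remark:* The proof separates two kinds of failure. If $V-E[V|M]$ depends on $M$, the loss tends to a positive constant. In the other failing cases, the loss tends to zero but is at least of order $P^{-2}$.

*Proof:* Let $L$ be the infimum of $I(M;U,Y)$ over all strategies of finite power. We first show that
$$\lim_{P\to\infty}\big(C_R(P)-C_T(P)\big)=L. \tag{20}$$
A Gaussian input and the maximum entropy bound give $C_R=\frac12\log2\pi eP-h(V|M)+o(1)$. The same bound on $h(Y)$ in (3) gives $C_T\le C_R-L+o(1)$.

Conversely, take a strategy of power $P_0$. Add $\sqrt{P-P_0}\,G$ to its input, and append $G$ to $U$. This leaves $I(M;U,Y)$ unchanged and makes $h(Y)\ge\frac12\log2\pi e(P-P_0)$. Equation (20) follows.

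Let $\gamma_m$ be the density of $V$ given $M=m$, and define
$$\mathcal A(m,m')=\max_b\int\sqrt{\gamma_m(z)\gamma_{m'}(z-b)}\,dz.$$
The maximum exists because the integral is continuous in $b$ and vanishes at infinity. It equals $1$ exactly when the two densities are translates.

For a strategy with $I(M;U,Y)<\infty$, let $r_m\in L^2(P_{UY})$ be the square root of $dP_{UY|M=m}/dP_{UY}$. Given $(u,m)$, the output density is a translate of $\gamma_m$. Hence $\langle r_m,r_{m'}\rangle\le\mathcal A(m,m')$. With $M'$ an independent copy of $M$,
$$I(M;U,Y)\ge E\|r_M-1\|^2\ge\tfrac12E\|r_M-r_{M'}\|^2\ge1-E\mathcal A(M,M').$$
Thus $L>0$ unless almost all the $\gamma_m$ are translates of one density.

In that remaining case, put $S=E[V|M]$. Then $Z=V-S$ is independent of $M$, and $EZ^4<\infty$. Both capacities equal those of Costa's model for $(S,Z)$. Indeed, $S$ is a function of $M$, and any strategy based on $M$ gives a randomized strategy based on $S$ with $I(U;S)\le I(U;M)$.

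If $S$ is constant or $Z$ is Gaussian, the capacities agree at every power. Otherwise $\Gamma>0$, and $\mathcal E$ is positive and nondecreasing in $P$. Theorem 1(a) gives $\liminf P^2(C_R-C_T)>0$. ∎

We can now identify all laws for which the single-observation equivalence of [2] holds.

**Corollary 1.** *Let $V=S+Z_0$ and $M=S+Z_1$, where $S,Z_0,Z_1$ are independent with finite fourth moments. Suppose that $S$ is nonconstant and $h(Z_0)$ is finite. Then $C_T=C_R$ at every power if and only if $Z_0$ is Gaussian and one of the following holds: $S$ is a function of $M$, or $S$ and $Z_1$ are both Gaussian.*

*Proof:* Sufficiency follows from Theorem 3. For necessity, $\mathrm{Cov}(V,M)>0$, so $V$ must be conditionally Gaussian with constant variance. Cramér's theorem [14] states that independent summands of a Gaussian variable are Gaussian, possibly degenerate. Hence $Z_0$ is Gaussian, and $S$ given $M$ is Gaussian with a constant variance $\tau\ge0$.

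If $\tau=0$, then $S$ is a function of $M$. If $\tau>0$, both $S$ and $Z_1=M-S$ are mixtures of Gaussians of variance $\tau$. They therefore have smooth positive densities $p_S$ and $p_1$. Bayes' rule gives
$$(\log p_S)''(s)+(\log p_1)''(m-s)=-1/\tau\qquad\text{for all }s,m.$$
Both terms must be constant, so both laws are Gaussian. ∎

### C. Causal Observations

**Corollary 2.** *Let $EV^4<\infty$. The capacity with causal knowledge of $M$ at the transmitter equals $C_R$ at every power if and only if $M$ is independent of $V$.*

*Proof:* Sufficiency is clear. By Shannon's converse [15], [9, Ch. 7], the causal capacity is at most the supremum of $R$ over strategies with $U$ independent of $M$. By Theorem 3 and its proof, it remains to exclude Costa's model with Gaussian $Z$ and nonconstant $S$.

The compactness argument in Step 1 preserves the independence of $U$ and $S$. Zero loss would therefore give (15) with $\pi=1$ and with $q$ Gaussian of variance $\sigma^2=P+N$. Put $t=s+f(u,s)$ and compare coefficients in the logarithm of (15). Both
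$$\xi=\frac tN-\frac s{\sigma^2}\qquad\text{and}\qquad\frac{t^2}N-\frac{s^2}{\sigma^2}=N\xi^2+\frac{2N\xi s}{\sigma^2}-\frac{Ps^2}{\sigma^4}$$
must depend on $u$ alone. Fix two distinct values $s,s'$ for which this holds for almost every $u$. Then $2N\sigma^2\xi=P(s+s')$, so $\xi$ is constant. Thus $X$ is a function of $S$ and $R=0$, a contradiction. ∎

## IV. CONCLUSION

For scalar memoryless additive channels with a fourth moment and finite conditional entropy, an informative observation is worth the same at both ends, at every power, exactly when it leaves an independent Gaussian residual. With perfectly known interference, the worst-case loss at high power is set by the Cramér–Rao gap of the noise. At a single power, lattice interference admits the non-Gaussian exceptions (19).

One single-power case of Costa's model is not settled here: a non-lattice interference whose support contains no interval, together with a noise whose characteristic function vanishes on an interval. Vector channels and noise with memory are also left for future work.
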